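\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\twiddle}{\mathrel|\joinrel\sim}
\newcommand{\dentails}{\mathrel|\joinrel\approx}
\newcommand{\KB}{\mathcal{K}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Home}{\mathrm{Home}}
\newcommand{\Split}{\mathrm{Split}}
\newcommand{\Ker}{\mathrm{Ker}}
\newcommand{\rc}{\mathrm{rc}}
\newcommand{\up}{{\uparrow}}
\newcommand{\D}{\mathfrak{D}}

\title{Cumulative Entailment for Standpoint Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leisegang, Meyer and Rudolph lift a defeasible entailment relation to standpoint logic by building one precisification for each standpoint and one for each diamond statement. We show that, with three or more atoms, this violates invariance under logical equivalence for every ranking strategy they admit. We then determine when the construction can be repaired by deleting precisifications built for diamonds. For finite sets of box, diamond and sharpening statements over any base logic with conjunction, a cumulative repair exists if and only if the base entailment satisfies the Loop property. All cumulative repairs then draw the same conclusions, namely those of a least model, and these are computable with polynomially many non-adaptive base queries. For rational closure, we extend the semantics to two richer languages. With unrestricted negation and disjunction, entailment is preferential and $\Pi^p_2$-complete. For description logic terminologies with modalities inside concepts, it is cumulative, \textsc{ExpTime}-complete for $\mathcal{ALC}$ and polynomial for $\mathcal{EL}$.
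\end{abstract}

\section{Introduction}

\emph{Standpoint logics} \cite{GR21} represent several conflicting viewpoints in one consistent theory. The formula $\Box_s\phi$ says that $\phi$ holds in every precisification of the standpoint $s$, and $\Diamond_s\phi$ says that it holds in at least one. In Defeasible Restricted Standpoint Logic (DRSL), due to Leisegang, Meyer and Rudolph \cite{LMR24,LMR26}, $\phi$ is a conjunction of conditionals in the sense of Kraus, Lehmann and Magidor (KLM) \cite{KLM90}. Non-monotonic entailment is obtained there by \emph{splitting}. The knowledge base is divided into one propositional knowledge base for each standpoint and one for each diamond statement, and each of these is closed separately. The following variation on their running example shows a difficulty.

\begin{example}\label{ex:tomato}
The culinary standpoint $C$ holds that tomatoes are usually savoury. It also finds it conceivable that tomatoes are usually red, and that those which are not red are still usually savoury:
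\[
\Box_C(\mathit{tomato}\twiddle\mathit{savoury}),\qquad
\Diamond_C\bigl((\mathit{tomato}\twiddle\mathit{red})\wedge(\mathit{tomato}\wedge\neg\mathit{red}\twiddle\mathit{savoury})\bigr).
\]
Splitting with rational closure yields $\Box_C(\mathit{tomato}\wedge\neg\mathit{red}\twiddle\mathit{savoury})$. Now add $\Diamond_C(\mathit{tomato}\twiddle\mathit{red})$, which merely repeats half of the second statement. The models of the knowledge base do not change. However, splitting creates a new precisification in which non-red tomatoes are exceptional and inherit nothing, so the conclusion is withdrawn.
\end{example}

The basic requirement on non-monotonic entailment is \emph{cumulativity}: adding conclusions to the premises should change nothing. Rational closure has this property \cite{LM92}, and the example shows that splitting loses it. We ask which non-monotonic logics can be given standpoints without this loss, and what a standpoint knowledge base then entails.

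We first show that the failure occurs for every ranking strategy admitted in \cite{LMR26}, given three atoms (Theorem~\ref{thm:impossible}). We therefore consider all \emph{liftings}, that is, all ways of deleting precisifications built for diamonds while retaining a model. Our main result, Theorem~\ref{thm:main}, concerns finite knowledge bases of the DRSL shape over any base logic with conjunction:
\begin{quote}
\emph{An entailment relation has a cumulative lifting if and only if it satisfies Loop. In that case, all of its cumulative liftings draw the same conclusions.}
\end{quote}
Loop is strictly stronger than cumulativity, so standpoints demand more of the base logic than the property being preserved. The conclusions are those of the least model in a multiset ordering of standpoint structures (Theorem~\ref{thm:least}). They can be computed by polynomially many non-adaptive calls to the base logic (Theorem~\ref{thm:complexity}).

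The ordering also takes rational closure beyond the languages in which splitting is defined. We treat full Boolean combinations of conditionals and modalities (Theorem~\ref{thm:boolean}), as well as $\mathcal{ALC}$ and $\mathcal{EL}$ terminologies whose standpoints interact through modalised concepts (Theorem~\ref{thm:dl}). In both cases entailment stays in the complexity class of the standpoint-free fragment. We make no uniqueness claim for these two extensions.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:lift} characterises cumulative liftings, Section~\ref{sec:ent} covers complexity and the two extensions, and Section~\ref{sec:related} discusses related work. Proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}
A \emph{base logic} consists of formulas closed under $\wedge$, a set $\mathbb I$ of interpretations, and a satisfaction relation $\Vdash$ which treats $\wedge$ classically. We assume $\mathbb I\neq\emptyset$ and identify interpretations satisfying the same formulas. A \emph{strategy} is a map $f$ assigning to each finite satisfiable set $X$ of formulas a model $f(X)$ of $X$.
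\end{definition}

The conclusions of $X$ are the formulas true in $f(X)$. An entailment relation defined by several models also fits this definition, provided that its sets of conclusions contain the premises and respect $\wedge$: we take those sets as the interpretations.

\begin{definition}\label{def:props}
A strategy $f$
\begin{itemize}
\item is \emph{cumulative} if $X\subseteq Y$ and $f(X)\Vdash Y$ imply that $X$ and $Y$ have the same conclusions;
\item satisfies \emph{Loop} if $X_0,\dots,X_{n-1}$ have the same conclusions whenever $f(X_i)\Vdash X_{i+1}$ for all $i$ modulo $n$;
\item is \emph{ordered} if there is a partial order $\leq$ on $\mathbb I$ such that $f(X)$ is always the least model of $X$.
\end{itemize}
\end{definition}

Loop implies cumulativity, by the case $n=2$.

The main base logic consists of conjunctions of conditionals $\alpha\twiddle\beta$, with $\alpha,\beta$ Boolean over a finite set $\mathcal P$ of atoms. Its interpretations are \emph{rankings}: maps $r:2^{\mathcal P}\to\mathbb N\cup\{\infty\}$ whose finite values form a non-empty initial segment of $\mathbb N$. Let $r(\alpha)$ be the least rank of a model of $\alpha$. With $\min\emptyset=\infty$ and $\infty+1=\infty$, we put
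\begin{equation}\label{eq:sat}
r\Vdash\alpha\twiddle\beta\quad\text{iff}\quad r(\alpha\wedge\beta)+1\leq r(\alpha\wedge\neg\beta).
\end{equation}
Strategies for this logic are \emph{ranking strategies}. Those admitted in \cite{LMR26} satisfy \emph{Classical Preservation}: $f(X)$ gives a valuation infinite rank only if every model of $X$ does. Every satisfiable $X$ has a pointwise least model $\rc(X)$, which defines \emph{rational closure} \cite{Pearl90,GGOP15}. Thus $\rc$ is ordered.

We now add standpoints to a base logic. Fix a finite non-empty set $\St$ of standpoint symbols, and let $\St^*=\St\cup\{*\}$, where $*$ is the universal standpoint.

\begin{definition}
A \emph{statement} is a \emph{box} $\Box_s\phi$, a \emph{diamond} $\Diamond_s\phi$ or a \emph{sharpening} $s\preceq t$, where $s,t\in\St^*$ and $\phi$ is a base formula. A \emph{knowledge base} is a finite set of statements.

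A \emph{precisification} is a pair $(L,I)$, where $I\in\mathbb I$ and the \emph{label} $L$ satisfies $*\in L\subseteq\St^*$. It is a precisification \emph{of} each $s\in L$, and it \emph{witnesses} $\Diamond_s\phi$ if $s\in L$ and $I\Vdash\phi$. A \emph{structure} is a finite set $M$ of precisifications containing at least one of every standpoint. We write
\begin{itemize}
\item $M\Vdash\Box_s\phi$ if $I\Vdash\phi$ for all $(L,I)\in M$ with $s\in L$;
\item $M\Vdash\Diamond_s\phi$ if $M$ contains a witness of $\Diamond_s\phi$;
\item $M\Vdash s\preceq t$ if every label in $M$ containing $s$ contains $t$.
\end{itemize}
\end{definition}

For rankings, these are the structures of \cite{LMR24,LMR26} with indistinguishable precisifications merged. Every DRSL formula is equivalent to a finite set of statements \cite{LMR24}.

Given $\KB$, let $\preceq_\KB$ be the least preorder on $\St^*$ which contains the sharpenings of $\KB$ and has $s\preceq_\KB *$ for all $s$. Put
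\[
\up t=\{s\mid t\preceq_\KB s\},\qquad \KB_t=\{\phi\mid\Box_s\phi\in\KB\text{ for some }s\in\up t\}.
\]

\begin{definition}[\cite{LMR26}]
Let $f$ be a strategy and $\KB$ a satisfiable knowledge base. For $s\in\St$, and for a diamond $d=\Diamond_t\phi$ in $\KB$, put
\[
\pi_s=(\up s,f(\KB_s)),\qquad \pi_d=(\up t,f(\KB_t\cup\{\phi\})).
\]
The \emph{home} precisifications form the set $\Home(\KB)=\{\pi_s\mid s\in\St\}$. The structure $\Split(\KB)$ consists of these and all the $\pi_d$.
\end{definition}

The entailment of \cite{LMR26} is truth in $\Split(\KB)$. The absence of a home precisification for $*$ is the closed world assumption for standpoints made there.

\section{Cumulativity in Standpoint Logics}\label{sec:lift}

Example~\ref{ex:tomato} exploits a known weakness of rational closure, so one might hope to avoid it with a better strategy. This is impossible.

\begin{theorem}\label{thm:impossible}
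Let $|\mathcal P|\geq3$, let $s\in\St$, and let $f$ be any ranking strategy satisfying Classical Preservation. There are conditionals $x,y,\delta$ such that the satisfiable, logically equivalent knowledge bases
\[
\KB=\{\Box_sx,\ \Diamond_s(y\wedge\delta)\},\qquad\KB'=\KB\cup\{\Diamond_sy\}
\]
have $\Split(\KB)\Vdash\Box_s\delta$ and $\Split(\KB')\nVdash\Box_s\delta$.
\end{theorem}

Any entailment which respects logical equivalence and keeps the box conclusions of splitting must therefore discard a precisification of $\Split(\KB')$. We allow any rule for doing so.

\begin{definition}
A \emph{lifting} of a strategy $f$ is a map $F$ assigning to each satisfiable knowledge base $\KB$ a model $F(\KB)$ of $\KB$ with
\[
\Home(\KB)\subseteq F(\KB)\subseteq\Split(\KB).
\]
The conclusions of $\KB$ are the statements true in $F(\KB)$. Cumulativity and Loop for liftings are as in Definition~\ref{def:props}, with knowledge bases in place of sets of formulas.
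\end{definition}

Every lifting keeps the box conclusions of splitting, and agrees with splitting when there are no diamonds. The next lemma records the properties of splitting that we use. For a strategy ordered by $\leq$, write $(L,I)\sqsubseteq(L',I')$ if $L\subseteq L'$ and $I\leq I'$.

\begin{lemma}\label{lem:basic}
Let $\KB$ be satisfiable.
\begin{enumerate}
\item Each $\pi_d$ witnesses $d$. Every set between $\Home(\KB)$ and $\Split(\KB)$ is a structure satisfying the boxes and sharpenings of $\KB$.
\item Suppose $f$ is ordered and $\pi$ belongs to a model of $\KB$. If $\pi$ is a precisification of $s\in\St$, then $\pi_s\sqsubseteq\pi$. If $\pi$ witnesses a diamond $d\in\KB$, then $\pi_d\sqsubseteq\pi$.
\end{enumerate}
\end{lemma}

We keep a precisification only if a diamond that generates it has no other surviving witness.

\begin{definition}\label{def:kernel}
A \emph{kernel} of $\KB$ is a model $M$ of $\KB$ with $\Home(\KB)\subseteq M\subseteq\Split(\KB)$ such that every $\pi\in M\setminus\Home(\KB)$ equals $\pi_d$ for a diamond $d\in\KB$ with no other witness in $M$. We call such a $d$ \emph{private} to $\pi$.
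\end{definition}

\begin{example}
Let $f=\rc$ and $\St=\{C\}$. Let $\KB$ consist of
\[
d_1=\Diamond_C((p\twiddle q)\wedge(p\wedge g\twiddle\neg q)),\qquad d_2=\Diamond_C(p\twiddle q),\qquad d_3=\Diamond_C(p\wedge g\twiddle q).
\]
Then $\pi_{d_1}$ witnesses $d_2$ and $\pi_{d_2}$ witnesses $d_3$, but $\pi_{d_1}$ does not witness $d_3$. Deleting $\pi_d$ whenever $d$ has a second witness in $\Split(\KB)$ would therefore falsify $d_3$. The kernel is $\{\pi_C,\pi_{d_1},\pi_{d_3}\}$.
\end{example}

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Algorithm} \texttt{Kernel}. \textbf{Input:} a satisfiable knowledge base $\KB$.
\begin{enumerate}
\item Let $M:=\Home(\KB)$. Let $U$ be the set of diamonds of $\KB$ with no witness in $M$.
\item While $U\neq\emptyset$:
\begin{enumerate}
\item choose $d\in U$ such that, for all $e\in U$, if $\pi_e$ witnesses $d$ then $\pi_d$ witnesses $e$;
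\item add $\pi_d$ to $M$, and remove from $U$ every diamond that $\pi_d$ witnesses.
\end{enumerate}
\item Return $M$.
\end{enumerate}
\end{minipage}}
\caption{Computing a kernel}\label{fig:alg}
\end{figure}

\begin{lemma}\label{lem:exists}
If $f$ is ordered, the algorithm in Figure~\ref{fig:alg} returns a kernel of $\KB$.
\end{lemma}

Kernels are defined from the syntax of $\KB$, but they have a purely semantic description. For finite sets of precisifications, write $M\leq_{\mathrm{ms}}M'$ if every member of $M\setminus M'$ is strictly $\sqsubseteq$-below some member of $M'\setminus M$. This is the multiset ordering of Dershowitz and Manna \cite{DM79}, restricted to sets. A structure becomes smaller when a precisification is removed or replaced by finitely many smaller ones.

\begin{definition}\label{def:order}
An \emph{anchored structure} is a pair $(a,M)$, where $M$ is a structure and $a$ selects for each $s\in\St$ a precisification $a(s)\in M$ of $s$. We put $(a,M)\trianglelefteq(a',M')$ if $a(s)\sqsubseteq a'(s)$ for all $s$, and either $a\neq a'$ or $M\leq_{\mathrm{ms}}M'$.
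\end{definition}

\begin{theorem}\label{thm:least}
Let $f$ be ordered. Then $\trianglelefteq$ is a partial order, and every satisfiable $\KB$ has exactly one kernel $\Ker(\KB)$. Anchored by $s\mapsto\pi_s$, it is the $\trianglelefteq$-least anchored model of $\KB$.
\end{theorem}

We can now state the main result.

\begin{theorem}\label{thm:main}
For a strategy $f$ over any base logic, the following are equivalent:
\begin{enumerate}
\item $f$ has a cumulative lifting;
\item $f$ satisfies Loop;
\item $f$ is ordered.
\end{enumerate}
When these hold, $\Ker$ is a lifting which satisfies Loop. Moreover, for every cumulative lifting $F$ and every satisfiable $\KB$, the structures $F(\KB)$ and $\Ker(\KB)$ satisfy the same statements.
\end{theorem}

The necessity of Loop comes from a parity argument. A shortest violation of Loop gives a cycle of diamonds, each also witnessed by the precisification of its predecessor. An even cycle can be resolved in two incompatible ways, and cumulativity forces both. For an odd cycle, every resolution is overturned by asserting one of its own conclusions.

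Up to its conclusions, rational closure thus has exactly one cumulative lifting. Lexicographic closure \cite{Leh95} has none, since it already distinguishes $\{\top\twiddle p\wedge q\}$ from $\{\top\twiddle p\wedge q,\top\twiddle p\}$. Cumulativity of the strategy is not sufficient either.

\begin{proposition}\label{prop:condorcet}
If $|\mathcal P|\geq2$, some cumulative ranking strategy satisfying Classical Preservation has no cumulative lifting.
\end{proposition}

For rational closure, uniqueness does not depend on requiring a substructure of $\Split(\KB)$. It is enough to lose no agreement, to invent no possibility, and to keep each standpoint's own closure.

\begin{proposition}\label{prop:inferential}
Let $f=\rc$, and let $G$ be a cumulative assignment of models to satisfiable knowledge bases. Suppose that for every such $\KB$:
\begin{enumerate}
\item[(a)] every box true in $\Split(\KB)$ is true in $G(\KB)$;
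\item[(b)] every diamond true in $G(\KB)$ is true in $\Split(\KB)$;
\item[(c)] each $s\in\St$ has a precisification in $G(\KB)$ with ranking $\rc(\KB_s)$.
\end{enumerate}
Then $G(\KB)$ and $\Ker(\KB)$ satisfy the same boxes and diamonds.
\end{proposition}

\section{Entailment}\label{sec:ent}

We call truth in $\Ker(\KB)$ \emph{kernel entailment}. In complexity statements the vocabulary is part of the input, and an unsatisfiable knowledge base entails everything.

\subsection{Kernel Entailment}

The algorithm in Figure~\ref{fig:alg} never consults the order $\leq$. It only needs to know which precisifications witness which diamonds.

\begin{theorem}\label{thm:complexity}
Let $f$ satisfy Loop, and let $\KB$ be satisfiable with $m$ diamonds. Kernel entailment of a statement is decidable in polynomial time with at most $(|\St|+m)(m+1)$ non-adaptive queries of the form ``$f(X)\Vdash\phi$?''. For rational closure, kernel entailment is $\mathrm{P}^{\mathrm{NP}}_\parallel$-complete.
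\end{theorem}

\subsection{Entailment with Negation and Disjunction}

Definition~\ref{def:order} does not mention syntax, so we can drop the restriction in DRSL. Consider the formulas
\[
\psi::=\alpha\twiddle\beta\mid s\preceq t\mid\neg\psi\mid\psi\wedge\psi\mid\Box_s\psi.
\]
They are evaluated at the precisifications of a structure. Conditionals are evaluated in the local ranking, sharpenings as before, and $\Box_s$ ranges over the precisifications of $s$. A formula is true in a structure if it holds at every precisification. A \emph{sentence} is a formula in which every conditional lies in the scope of a modality.

Order rankings pointwise. For a finite set $\KB$ of formulas, write $\KB\dentails_{\min}\psi$ if $\psi$ is true in all $\trianglelefteq$-minimal anchored models of $\KB$.

\begin{theorem}\label{thm:boolean}
The relation $\dentails_{\min}$ has the following properties.
\begin{enumerate}
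\item On statements, it is kernel entailment for rational closure.
\item On formulas without modalities and sharpenings, it is truth in all pointwise minimal rankings satisfying $\KB$.
\item As a relation between sentences, it satisfies the KLM postulates Ref, LLE, RW, And, Or and CM.
\item It is $\Pi^p_2$-complete, and hardness already holds for the fragment in item 2.
\end{enumerate}
\end{theorem}

\subsection{Entailment in Standpoint Description Logics}

Aligning ontologies requires modalities inside concepts, as in $\Box_s\mathit{Fruit}\sqsubseteq\Diamond_t\mathit{Vegetable}$ \cite{GRS23}. What one standpoint excludes may then restrict another, so precisifications cannot be closed independently. Nevertheless, least witnesses still exist.

\emph{Standpoint $\mathcal{ALC}$ concepts} are given by
\[
C::=\top\mid\bot\mid A\mid\neg C\mid C\sqcap C\mid\exists R.C\mid\Box_sC\mid\Diamond_sC.
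\]
A \emph{classical DL structure} has a non-empty domain $\Delta$, a set $\Pi$ of precisifications, and non-empty sets $\sigma(s)\subseteq\Pi$ with $\sigma(*)=\Pi$. Each $\pi\in\Pi$ interprets the concept and role names over $\Delta$. The concepts $\Box_sC$ and $\Diamond_sC$ denote the intersection and the union of the extensions of $C$ over $\sigma(s)$.

A \emph{ranked DL structure} also has a height function $h_\pi:\Delta\to\mathbb N$ for each $\pi$. Let $\rho_\pi(C)$ be the least height of an instance of $C$ at $\pi$. A conditional $C\twiddle D$ is evaluated in $\rho_\pi$ by \eqref{eq:sat}, and $C\sqsubseteq D$ abbreviates $C\sqcap\neg D\twiddle\bot$. Statements and knowledge bases are formed as before from conjunctions of conditionals. In particular, there are no assertions about individuals. In the \emph{$\mathcal{EL}$ fragment}, only $C\twiddle D$ and $C\sqsubseteq D$ with negation-free $C,D$ are allowed.

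The \emph{trace} of a ranked DL structure is the set of pairs $(\{s\mid\pi\in\sigma(s)\},\rho_\pi)$. It determines which statements are true. Since $\Diamond_*C$ may require unnamed precisifications, we now give $*$ a home precisification and an anchor as well.

\begin{definition}
A \emph{demand} of a satisfiable $\KB$ is either a diamond $d=\Diamond_t\phi\in\KB$, with $t(d)=t$, or a standpoint $s\in\St^*$, with $t(s)=s$. The demand $s$ is witnessed by every precisification of $s$. For each demand $d$, put
\[
\rho_d(C)=\min\{\rho_\pi(C)\mid\pi\text{ witnesses }d\text{ in a ranked DL model of }\KB\},\qquad\pi_d=(\up t(d),\rho_d).
\]
Let $\Home(\KB)=\{\pi_s\mid s\in\St^*\}$, and let $\Split(\KB)$ consist of all the $\pi_d$. Kernels and $\trianglelefteq$ are defined as before, with the functions $\rho$ ordered pointwise.
\end{definition}

\begin{theorem}\label{thm:dl}
Every satisfiable standpoint $\mathcal{ALC}$ knowledge base of the above form has exactly one kernel. The kernel is the trace of a model, and with its home anchors it is $\trianglelefteq$-least among the anchored finite traces of models. Kernel entailment satisfies Loop and is therefore cumulative. It is \textsc{ExpTime}-complete, and it is in \textsc{PTime} for the $\mathcal{EL}$ fragment.
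\end{theorem}

\section{Related Work and Conclusions}\label{sec:related}

DRSL and splitting are due to Leisegang, Meyer and Rudolph, who treat rational closure in \cite{LMR24} and arbitrary ranking strategies in \cite{LMR26}. Leisegang, Meyer and Varzinczak \cite{LMV26} lift ranking strategies to a different standpoint logic, in which the precisifications themselves are ranked. Their knowledge bases contain no diamonds. Gorczyca and Strass \cite{GS26} give a minimal-knowledge semantics for standpoint S4F, also without an increase in complexity. Our main theorem instead treats the base entailment as a parameter and determines when cumulativity can be retained.

Loop was introduced in \cite{KLM90}, and Lehmann and Magidor \cite{LM92} prove it for rational closure in the form used here. The equivalence of items 2 and 3 of Theorem~\ref{thm:main} is the classical revealed preference argument \cite{Hou50}. The new content is their equivalence with item 1, together with uniqueness. The name ``kernel'' and the greedy algorithm come from the unique stable set of an acyclic relation \cite{vNM44}. Minimal rankings for richer propositional languages are studied in \cite{BP98,BCMV19}. The proof of Theorem~\ref{thm:dl} adapts the ranking procedure and the disjoint unions of standpoint-free defeasible description logics \cite{GGOP15,Britz19,CSM19}, and combines them with a construction similar to the runs of \cite{GRS23}.

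We have shown that Loop is exactly the condition for a cumulative lifting, and that cumulativity then determines the conclusions. For rational closure, the resulting semantics extends to the full Boolean language and to modalised terminologies. Axiomatic characterisations of these extensions, and the treatment of individuals, remain open.

\appendix

\section{Proofs of Results in Section \ref{sec:lift}}

We identify a valuation with the conjunction of literals describing it. For a valuation $v$ and a set $U$ of other valuations, let $U\lhd v$ be the conditional $v\vee\bigvee U\twiddle\neg v$, and write $u\lhd v$ for $\{u\}\lhd v$. By \eqref{eq:sat}, $r\Vdash U\lhd v$ iff $\min_{u\in U}r(u)+1\leq r(v)$.

\begin{proof}[Proof of Theorem \ref{thm:impossible}]
Call a set of conditionals \emph{regular} if it has a model without infinite ranks. If $X$ is regular, Classical Preservation implies that $f(X)$ has no infinite ranks.

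It suffices to find a regular set $\{x,y,\delta\}$ with $f(\{x\})\Vdash\delta$ and $f(\{x,y\})\nVdash\delta$. Indeed, the rankings of $s$ in $\Split(\KB)$ are $f(\{x\})$ and $f(\{x,y\wedge\delta\})$, which then both satisfy $\delta$, while $\Split(\KB')$ adds $f(\{x,y\})$. Suppose therefore, for a contradiction, that
\begin{equation}\label{eq:persist}
\text{if }\{x,y,\delta\}\text{ is regular and }f(\{x\})\Vdash\delta,\text{ then }f(\{x,y\})\Vdash\delta.
\end{equation}
Choose distinct valuations $a,b_1,\dots,b_4$, and let $r_i=f(\{a\lhd b_i\})$. Say that $i$ \emph{points to} $j\neq i$ if $r_i\Vdash a\lhd b_j$.

\emph{Each index points to at most one other.} Suppose $i$ points to distinct $j$ and $k$, and let $y$ be $\{b_j,b_k\}\lhd a$. The set $\{a\lhd b_i,\,y,\,a\lhd b_j\}$ is regular: rank $b_k$ first, $a$ second and everything else third. The same holds with $j$ and $k$ exchanged. By \eqref{eq:persist}, $f(\{a\lhd b_i,y\})$ satisfies $a\lhd b_j$, $a\lhd b_k$ and $y$. This is impossible with finite ranks.

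\emph{Of any two indices, one points to the other.} If $i$ does not point to $j$, then $r_i(b_j)\leq r_i(a)<r_i(b_i)$, so $r_i\Vdash b_j\lhd b_i$. The set $\{a\lhd b_i,\,a\lhd b_j,\,b_j\lhd b_i\}$ is regular, so by \eqref{eq:persist} the ranking $f(\{a\lhd b_i,a\lhd b_j\})$ satisfies $b_j\lhd b_i$. If $j$ did not point to $i$ either, this ranking would also satisfy $b_i\lhd b_j$, which is again impossible.

There are six pairs of indices and at most four pointers, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
If $(L,I)$ belongs to a model of $\KB$ and $t\in L$, then $\up t\subseteq L$, and hence $I\Vdash\KB_t$. If it witnesses $\Diamond_t\phi$, then also $I\Vdash\phi$. This shows that all sets used to define $\Split(\KB)$ are satisfiable. It also gives item 2, since an ordered $f$ selects least models.

For item 1, each label $\up t$ contains $t$ and is closed under the sharpenings of $\KB$. The accompanying interpretation satisfies $\KB_t$, which contains $\chi$ whenever $\Box_s\chi\in\KB$ and $s\in\up t$. For $d=\Diamond_t\phi$, the interpretation in $\pi_d$ also satisfies $\phi$. Finally, $\Home(\KB)$ contains a precisification of every standpoint, because $\St\neq\emptyset$.
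\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:exists}]
By Lemma~\ref{lem:basic}, $\Split(\KB)$ is a model of $\KB$, so $\pi_d\sqsubseteq\pi_e$ whenever $\pi_e$ witnesses $d$. Take $d\in U$ with $\pi_d$ maximal in $\{\pi_e\mid e\in U\}$. If $e\in U$ and $\pi_e$ witnesses $d$, then $\pi_e=\pi_d$, so $\pi_d$ witnesses $e$. Hence a choice in step 2(a) always exists. Each iteration removes the chosen $d$ from $U$, so the algorithm terminates. Its output is a model of $\KB$ by Lemma~\ref{lem:basic}(1).

Let $d$ be any chosen diamond. No earlier member of $M$ witnesses $d$, because $d$ was still in $U$. If $e$ is chosen later, then $e$ was in $U$ when $d$ was chosen, and $\pi_d$ does not witness $e$. By the condition in step 2(a), $\pi_e$ does not witness $d$. Thus $d$ is private to $\pi_d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:least}]
For finite sets, $M\leq_{\mathrm{ms}}M'$ holds iff every maximal element of the symmetric difference $M\triangle M'$ lies in $M'$. Reflexivity and antisymmetry follow.

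Suppose $M\leq_{\mathrm{ms}}M'\leq_{\mathrm{ms}}M''$, and let $\pi$ be maximal in $M\triangle M''$. Choose $\pi'\sqsupseteq\pi$ maximal in $(M\triangle M')\cup(M'\triangle M'')$. Along $M,M',M''$, the membership of $\pi'$ changes at least once, and it can only change from absent to present. Hence $\pi'\in M''\setminus M$, and maximality gives $\pi=\pi'$. So $\leq_{\mathrm{ms}}$ is transitive, and $\trianglelefteq$ is a lexicographic product of partial orders.

A kernel $M$ exists by Lemma~\ref{lem:exists}. Let $a(s)=\pi_s$, and let $(a',M')$ be any anchored model of $\KB$. Lemma~\ref{lem:basic}(2) gives $a(s)\sqsubseteq a'(s)$ for all $s$. Suppose $a=a'$, so that $\Home(\KB)\subseteq M'$. Any $\pi\in M\setminus M'$ then has a private diamond $d$, which has a witness $\pi'\in M'$. We have $\pi=\pi_d\sqsubseteq\pi'$. Moreover, $\pi'\neq\pi$ because $\pi\notin M'$, and therefore $\pi'\notin M$ by privacy. Thus $M\leq_{\mathrm{ms}}M'$.

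This shows that every kernel is a least anchored model. Uniqueness follows by antisymmetry.
\end{proof}

For ordered $f$, define a \emph{core} $\KB_0\subseteq\KB$ by keeping all boxes and sharpenings, and one private diamond for each member of $\Ker(\KB)\setminus\Home(\KB)$. The sets $\up t$ and $\KB_t$ are unchanged, so
\begin{equation}\label{eq:core}
\Split(\KB_0)=\Ker(\KB).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Draw an edge $J\to I$ between distinct interpretations if $I=f(X)$ and $J\Vdash X$ for some $X$. Loop says precisely that this graph has no directed cycle.

\emph{(2)$\Leftrightarrow$(3).} If the graph is acyclic, put $I\leq J$ when $I$ is reachable from $J$ in zero or more steps. This is a partial order in which $f(X)$ is the least model of $X$. Conversely, if $f$ is ordered, every edge strictly decreases the order.

\emph{(3)$\Rightarrow$(1), and uniqueness.} By Theorem~\ref{thm:least}, $\Ker$ is a lifting. If $\Ker(\KB)\Vdash\KB'$, the anchored kernel of $\KB'$ is $\trianglelefteq$-below that of $\KB$. Antisymmetry gives Loop, and hence cumulativity.

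Let $F$ be any cumulative lifting, and let $\KB_0$ be a core of $\KB$. By \eqref{eq:core}, each non-home member of $\Split(\KB_0)$ is the only witness there of some diamond in $\KB_0$. Since $F(\KB_0)\Vdash\KB_0$, we get $F(\KB_0)=\Ker(\KB)$. Now $\KB_0\subseteq\KB$ and $F(\KB_0)\Vdash\KB$. By cumulativity, $F(\KB)$ satisfies the same statements as $\Ker(\KB)$.

\emph{(1)$\Rightarrow$(2).} Let $F$ be a cumulative lifting. Every precisification in $F(\{\Box_*\phi\mid\phi\in X\})$ carries $f(X)$, so this structure satisfies $\Box_*\chi$ iff $f(X)\Vdash\chi$. Hence $f$ is cumulative. Comparing $X$ and $Y$ with $X\cup Y$, we obtain
\begin{equation}\label{eq:recip}
f(X)\Vdash Y\text{ and }f(Y)\Vdash X\quad\Longrightarrow\quad f(X)=f(Y).
\end{equation}
Suppose the graph has a cycle, and take a shortest one, $I_0\to\dots\to I_{n-1}\to I_0$. Indices are taken modulo $n$. By \eqref{eq:recip}, $n\geq3$. Choose $X_i$ with $f(X_i)=I_i$ and $I_{i-1}\Vdash X_i$. If $I_j\Vdash X_i$ for some $j\notin\{i-1,i\}$, the edge $I_j\to I_i$ would give a shorter cycle. In particular $X_i\neq\emptyset$. Put $\phi_i=\bigwedge X_i$ and $\psi_i=\phi_i\wedge\phi_{i+1}$. Then
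\begin{equation}\label{eq:cycle}
I_j\Vdash\phi_i\iff j\in\{i-1,i\},\qquad I_j\Vdash\psi_i\iff j=i.
\end{equation}
By \eqref{eq:recip}, $f(\{\phi_i\})=f(\{\psi_i\})=I_i$. Furthermore, $f(\emptyset)$ satisfies no $\phi_i$. Otherwise cumulativity would give $f(\emptyset)=I_i$, and then, since $I_i\Vdash\phi_{i+1}$, also $f(\emptyset)=I_{i+1}$.

Consider knowledge bases $\mathcal H$ consisting of diamonds $\Diamond_*\phi_i$ and $\Diamond_*\psi_i$. Their home precisifications carry $f(\emptyset)$, so they witness none of these diamonds. Their other precisifications have the form $(\{*\},I_i)$. Let $N(\mathcal H)$ be the set of $i$ with $(\{*\},I_i)\in F(\mathcal H)$. By \eqref{eq:cycle}, $i\in N(\mathcal H)$ iff $F(\mathcal H)\Vdash\Diamond_*\psi_i$. Cumulativity of $F$ therefore gives
\begin{equation}\label{eq:N}
\mathcal H\subseteq\mathcal H'\text{ and }F(\mathcal H)\Vdash\mathcal H'\quad\Longrightarrow\quad N(\mathcal H)=N(\mathcal H').
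\end{equation}
Let $\KB=\{\Diamond_*\phi_0,\dots,\Diamond_*\phi_{n-1}\}$.

\emph{Case 1: $n$ is even.} Let $\mathcal H=\{\Diamond_*\phi_i\mid i\text{ even}\}$. Each of its diamonds has only one witness in $\Split(\mathcal H)$, so $N(\mathcal H)$ is the set of even indices. By \eqref{eq:cycle}, $F(\mathcal H)\Vdash\KB$. By \eqref{eq:N}, $N(\KB)$ is the set of even indices. The same argument shows that it is the set of odd indices, a contradiction.

\emph{Case 2: $n$ is odd.} The set $N(\KB)$ is non-empty, because $F(\KB)\Vdash\KB$. Take any $i\in N(\KB)$, and let $\KB'=\KB\cup\{\Diamond_*\psi_i\}$. By \eqref{eq:N}, $N(\KB')=N(\KB)$. Now let
\[
\mathcal H=\{\Diamond_*\psi_i,\ \Diamond_*\phi_{i+2},\ \Diamond_*\phi_{i+4},\dots,\Diamond_*\phi_{i+n-1}\}\subseteq\KB'.
\]
Again each diamond has only one witness in $\Split(\mathcal H)$, so $N(\mathcal H)$ equals $N_i:=\{i,i+2,\dots,i+n-1\}$. This set contains $i$ and meets every pair $\{j-1,j\}$, so $F(\mathcal H)\Vdash\KB'$. By \eqref{eq:N}, $N(\KB)=N_i$.

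The last equality holds for every $i\in N(\KB)$. Since $i+2\in N_i$, it follows that $N_i=N_{i+2}$. But $i+1$ belongs to $N_{i+2}$ and not to $N_i$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:condorcet}]
Fix distinct valuations $a,b,c$. Let $I_0,I_1,I_2$ rank them strictly in the orders $abc$, $bca$, $cab$, with infinite rank elsewhere. Call $X$ \emph{special} if $\rc(X)$ is finite exactly on $\{a,b,c\}$ and exactly one or two of the $I_i$ satisfy $X$. For special $X$, let $f(X)=I_i$ if those satisfying $X$ are $I_i$ alone, or $I_{i-1}$ and $I_i$ (modulo 3). Otherwise let $f(X)=\rc(X)$. Since $f(X)$ and $\rc(X)$ are finite on the same valuations, Classical Preservation holds.

Suppose $X\subseteq Y$ and $f(X)\Vdash Y$. Then $\rc(X)\leq\rc(Y)\leq f(X)$, so these three are finite on the same valuations. If $X$ is special, the $I_j$ satisfying $Y$ include $f(X)$ and all satisfy $X$, so $f(Y)=f(X)$.

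If $X$ is not special, then $\rc(Y)=\rc(X)$, and it remains to check that $Y$ is not special. This is immediate unless $\rc(X)$ is finite exactly on $\{a,b,c\}$ and all three $I_i$ satisfy $X$. In that case $\rc(X)$ lies below all three, so it is $0$ on $\{a,b,c\}$. No conditional of $Y$ is then falsified by $a$, $b$ or $c$, so all three $I_i$ satisfy $Y$. Hence $f$ is cumulative.

Let $X_0,X_1,X_2$ consist of $\neg(a\vee b\vee c)\twiddle\bot$ together with $a\lhd b$, $b\lhd c$ and $c\lhd a$, respectively. Then $f(X_i)=I_i\Vdash X_{i+1}$. Thus Loop fails, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:inferential}]
Let $\KB_0$ be a core of $\KB$, let $d=\Diamond_t\phi\in\KB_0$, and let $r$ be the ranking of a witness of $d$ in $G(\KB_0)$. Then $\rc(\KB_t\cup\{\phi\})\leq r$.

Let $\chi$ be the conjunction of $\phi$, all $u\lhd v$ with $r(u)<r(v)<\infty$, and all $v\twiddle\bot$ with $r(v)=\infty$. Then $r\Vdash\chi$, and by induction on ranks every model of $\chi$ is pointwise at least $r$. By (b) and \eqref{eq:core}, $\Ker(\KB)$ contains a witness of $\Diamond_t\chi$. This also witnesses $d$, so it is $\pi_d$. Hence $\rc(\KB_t\cup\{\phi\})=r$.

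Together with (c) and the sharpenings of $\KB_0$, this shows that every ranking of a standpoint in $\Ker(\KB)$ is a ranking of that standpoint in $G(\KB_0)$. This gives the converses of (a) and (b) for $\KB_0$. So $G(\KB_0)$ and $\Ker(\KB)$ satisfy the same boxes and diamonds. In particular $G(\KB_0)\Vdash\KB$, and cumulativity completes the proof.
\end{proof}

\section{Proofs of Results in Section \ref{sec:ent}}

\begin{proof}[Proof of Theorem \ref{thm:complexity}]
The labels, and the at most $|\St|+m$ sets $X$ used to define $\Split(\KB)$, are computable in polynomial time. For each such $X$, ask whether $f(X)$ satisfies the base formula of each diamond of $\KB$, and that of the query if it has one. The answers suffice to run the algorithm in Figure~\ref{fig:alg} and to evaluate the query in its output.

Propositional rational closure is $\mathrm{P}^{\mathrm{NP}}_\parallel$-complete \cite{EL00}, and this class is closed under polynomial-time non-adaptive reductions. The knowledge base $\KB$ is unsatisfiable iff one of the sets $X$ is, which we detect by also querying $\top\twiddle\bot$. For hardness, $\{\Box_*\chi\mid\chi\in X\}$ kernel-entails $\Box_*\phi$ iff $\phi$ is in the rational closure of $X$.
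\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:boolean}]
\emph{Item 1} follows from Theorem~\ref{thm:least}.

\emph{Item 2.} Here a structure is a model of $\KB$ iff all its rankings satisfy $\KB$. Given an anchored model $(a,M)$, choose for each $s\in\St$ a minimal ranking $r_s\Vdash\KB$ below the ranking of $a(s)$. Put $a'(s)=(\{s,*\},r_s)$, and let $M'$ be the range of $a'$. Then $(a',M')\trianglelefteq(a,M)$. Conversely, every model of this form is minimal: its anchors cannot be lowered, and any model with the same anchors contains it. The rankings occurring in minimal anchored models are thus exactly the minimal rankings satisfying $\KB$.

\emph{Item 3.} A sentence has the same truth value at all precisifications of a structure, so structures evaluate Boolean combinations of sentences classically. The finitely many anchored structures, ordered by the strict part of $\trianglelefteq$, form a preferential model. Every such model validates the six postulates \cite{KLM90}.

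\emph{Item 4, membership.} Let $\Theta$ consist of $\top$ and the formulas $\alpha\wedge\beta$ and $\alpha\wedge\neg\beta$, for the conditionals $\alpha\twiddle\beta$ occurring in $\KB$. The \emph{profile} of a ranking $r$ is the map $p:\theta\mapsto r(\theta)$ on $\Theta$. It determines the truth values of these conditionals. Put
\[
r_p(w)=\max\{p(\theta)\mid\theta\in\Theta,\ w\Vdash\theta\}.
\]
Then $r_p\leq r$ and $r_p(\theta)\geq p(\theta)$, so $r_p$ also has profile $p$. Call $r$ \emph{simple} if $r=r_p$.

Every ranking lies above a simple ranking which gives the same truth values to the conditionals of $\KB$. To see this, take a minimal ranking $r'$ below it with those truth values, and let $p$ be the profile of $r'$. Closing any gaps in the values of $r_p$ gives a ranking $r''\leq r_p\leq r'$ with the same truth values. Minimality gives $r'=r_p$.

A map $p:\Theta\to\mathbb N\cup\{\infty\}$ is the profile of a simple ranking iff $p(\top)=0$, its finite values form an initial segment of $\mathbb N$, and each $\theta$ with $p(\theta)<\infty$ has a model $w$ with $r_p(w)=p(\theta)$. These profiles therefore have polynomial size and are recognisable in NP. For two of them, $r_p\leq r_q$ iff $p\leq q$ pointwise.

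Call an anchored structure \emph{small} if all its rankings are simple and it has at most $|\St|+k$ precisifications, where $k$ is the number of subformulas of $\KB$. We claim that every anchored model lies above a small one.

First keep only the anchors and one counterexample to each false subformula of the form $\Box_s\chi$ or $s\preceq t$. By induction, the subformulas of $\KB$ keep their truth values at the remaining precisifications. Next replace each non-simple ranking by a simple one below it as above, leaving labels unchanged. Truth values are again preserved. The first step passes to a subset with the same anchors. In the second, anchors can only decrease, and each new precisification is strictly below a non-simple one that has disappeared. Neither step increases the anchored structure, which proves the claim.

Consequently every minimal model is small, and a small model is minimal iff no small model lies strictly below it. Represent small structures by their labels, profiles and anchors. Satisfaction of $\KB$ and the order $\trianglelefteq$ are then decidable in polynomial time, so minimality is in coNP. For any Boolean $\theta$, the condition $r_p(\theta)\leq i$ is in NP, so a query can be evaluated with an NP oracle. Non-entailment is therefore in $\mathrm{NP}^{\mathrm{NP}}$: guess a small structure, and verify that it is a minimal model falsifying the query.

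\emph{Item 4, hardness.} It is $\Pi^p_2$-hard to decide whether $\neg p_1$ holds in all inclusion-minimal models of a propositional formula $H(p_1,\dots,p_n)$ \cite{EG93}. Let $\delta_i$ be $\top\twiddle p_i$, and put $T(r)=\{p_i\mid r\Vdash\delta_i\}$. For a set $T$ of atoms, let $z_T$ give rank $0$ to the valuations containing $T$, and rank $1$ to all others. Then $T(z_T)=T$ and $z_{T(r)}\leq r$, and $z_T\leq z_{T'}$ iff $T\subseteq T'$.

The minimal rankings satisfying $H(\delta_1,\dots,\delta_n)$ are therefore the $z_T$ with $T$ a minimal model of $H$. By item 2, $\{H(\delta_1,\dots,\delta_n)\}\dentails_{\min}\neg\delta_1$ iff $\neg p_1$ holds in all minimal models of $H$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dl}]
We compute the functions $\rho_d$ by classical reasoning, and show that they can be realised simultaneously. For a demand $d$, let $X_d$ be the set of conditionals occurring as conjuncts in $\KB_{t(d)}$ or, if $d=\Diamond_t\phi$, in $\phi$. Every witness of $d$ in a model of $\KB$ satisfies $X_d$.

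\emph{Step 1: the ranking procedure.} Put $\hat s=s$ for $s\in\St^*$, and take a fresh standpoint $\hat d$ for each diamond $d$. Given sets $Z_d\subseteq X_d$, let $\KB[Z]$ be the classical knowledge base containing
\begin{itemize}
\item the sharpenings of $\KB$, and $\hat d\preceq t(d)$ for every demand $d$;
\item $\Box_{\hat d}(E\sqsubseteq\bot)$ for every demand $d$ and every $E\twiddle F$ in $Z_d$.
\end{itemize}
An element \emph{respects} a set $Y$ of conditionals at a precisification if it belongs there to $\neg(E\sqcap\neg F)$ for each $E\twiddle F$ in $Y$. A concept $C$ is \emph{$(d,Y)$-possible} if, in some model of $\KB[Z]$, some precisification of $\hat d$ has an instance of $C$ respecting $Y$. Define
\[
Y^0_d=X_d,\qquad Y^{i+1}_d=\{E\twiddle F\in Y^i_d\mid E\text{ is not }(d,Y^i_d)\text{-possible}\}.
\]
This sequence reaches its limit $Y^\infty_d$ within $|X_d|$ steps. We have $Z_d\subseteq Y^\infty_d$, since antecedents in $Z_d$ are never possible.

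Start with every $Z_d$ empty. Repeatedly replace all $Z_d$ by $Y^\infty_d$ and recompute, until nothing changes. This takes at most $1+\sum_d|X_d|$ rounds. For the final sets, let $\kappa_d(C)$ be the least $i$ such that $C$ is $(d,Y^i_d)$-possible, or $\infty$ if there is none.

\emph{Step 2: $\kappa_d\leq\rho_d$.} We maintain the invariant that the antecedents in $Z_d$ are empty at every witness of $d$ in every model of $\KB$. Under this invariant, a model of $\KB$ becomes a model of $\KB[Z]$ when each fresh $\hat d$ is interpreted by any single witness of $d$.

Fix a witness $\pi$ of $d$ in a model of $\KB$. We show by induction on $i$ that $\rho_\pi(E)\geq i$ for all antecedents $E$ in $Y^i_d$. The case $i=0$ is trivial. Assume the claim for $i$. For $E\twiddle F$ in $Y^i_d$ we get
\[
\rho_\pi(E\sqcap\neg F)\geq\rho_\pi(E\sqcap F)+1\geq i+1.
\]
So every element of height at most $i$ respects $Y^i_d$, and hence
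\begin{equation}\label{eq:possible}
\rho_\pi(C)\leq i\quad\Longrightarrow\quad C\text{ is }(d,Y^i_d)\text{-possible}.
\end{equation}
This gives the claim for $i+1$. In particular, antecedents in $Y^\infty_d$ are empty at $\pi$, which preserves the invariant. In the final round, \eqref{eq:possible} gives $\kappa_d\leq\rho_\pi$, and therefore $\kappa_d\leq\rho_d$.

\emph{Step 3: $\kappa_d$ satisfies $X_d$.} If $E\twiddle F$ lies in $Y^\infty_d=Z_d$, then $\kappa_d(E\sqcap\neg F)=\infty$. Otherwise it lies in some $Y^i_d\setminus Y^{i+1}_d$. Then $E$ is $(d,Y^i_d)$-possible, so $\kappa_d(E\sqcap F)\leq i$. No instance of $E\sqcap\neg F$ respects $Y^k_d$ for $k\leq i$, so $\kappa_d(E\sqcap\neg F)\geq i+1$. In both cases \eqref{eq:sat} holds.

\emph{Step 4: simultaneous realisation.} Suppose the final $\KB[Z]$ is satisfiable. By Step 2, this holds whenever $\KB$ is satisfiable. Let $Q$ be any set of demands containing $\St^*$. We construct a ranked DL structure with trace $\{(\up t(d),\kappa_d)\mid d\in Q\}$.

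Let $J$ be the set of triples $(d,C,k)$ with $d$ a demand, $\kappa_d(C)<\infty$ and $k\in\{0,1\}$. It is non-empty, because $\top$ is $(d,Z_d)$-possible. For each $j=(d,C,k)$, choose a model $\D_j$ of $\KB[Z]$ with a \emph{designated} precisification in $\sigma_j(\hat d)$ at which some instance of $C$ respects $Y_d^{\kappa_d(C)}$. Take the domains $\Delta_j$ to be disjoint, and let $\Delta$ be their union.

The new precisifications are the pairs $(d,g)$, where $d\in Q$ and $g$ selects a precisification $g(j)\in\sigma_j(\hat d)$ for every $j\in J$. We require that, for each $C$ with $\kappa_d(C)<\infty$, the map $g$ selects the designated precisification at $(d,C,0)$ or at $(d,C,1)$. Since there are two copies, any single value $g(j)\in\sigma_j(\hat d)$ can be prescribed.

Give $(d,g)$ the label $\up t(d)$. Interpret each concept and role name by the union, over $j$, of its interpretations at $g(j)$. The height of $x\in\Delta_j$ is the least $i$ such that $x$ respects $Y^i_d$ at $g(j)$. This is finite, since the antecedents in $Y^\infty_d=Z_d$ are empty there.

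For each $s\in\St^*$ and $j\in J$, we have
\begin{equation}\label{eq:project}
\{g(j)\mid(d,g)\in\sigma(s)\}=\sigma_j(s).
\end{equation}
The inclusion from left to right holds because $\sigma_j(\hat d)\subseteq\sigma_j(t(d))\subseteq\sigma_j(s)$ whenever $s\in\up t(d)$. For the converse, use the demand $s\in Q$ and prescribe $g(j)$.

By induction on $C$, an element $x\in\Delta_j$ belongs to $C$ at $(d,g)$ iff it belongs to $C$ at $g(j)$ in $\D_j$. The case $\exists R.C$ uses disjointness, the modal cases use \eqref{eq:project}, and the remaining cases are immediate. An instance of $C$ of height $i$ at $(d,g)$ thus shows that $\kappa_d(C)\leq i$. Conversely, if $\kappa_d(C)$ is finite, a designated precisification supplies an instance of height at most $\kappa_d(C)$. Hence $\rho_{(d,g)}=\kappa_d$, as required.

\emph{Step 5: kernels.} Take $Q$ to be the set of all demands. By Step 3, the structure just built is a model of $\KB$ in which $(d,g)$ witnesses $d$. So $\rho_d\leq\kappa_d$, and by Step 2 the two are equal. We also see that $\KB$ is satisfiable iff the final $\KB[Z]$ is.

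Item 1 of Lemma~\ref{lem:basic} now holds by Step 3. Item 2 holds for traces of models by the definition of $\rho_d$. By Step 4, every set between $\Home(\KB)$ and $\Split(\KB)$ is a trace. In particular, $\Split(\KB)$ and all kernels are traces of models. The proofs of Lemma~\ref{lem:exists} and Theorem~\ref{thm:least} therefore apply, with ``model'' read as ``finite trace of a model''. They give existence, uniqueness and leastness of the kernel. Loop follows from leastness as in Theorem~\ref{thm:main}.

\emph{Step 6: complexity.} Running Step 1 and the algorithm in Figure~\ref{fig:alg}, and evaluating the query, takes polynomially many possibility tests. With a fresh concept name $B$ and individual name $b$, the concept $C$ is $(d,Y)$-possible iff the classical knowledge base
\[
\KB[Z]\ \cup\ \{\Box_*(B\sqcap E\sqsubseteq F)\mid E\twiddle F\in Y\}\ \cup\ \{\Diamond_{\hat d}((B\sqcap C)(b))\}
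\]
is satisfiable. Satisfiability of classical knowledge bases with sharpenings, modalised inclusions and assertions, and modalised concepts is in \textsc{ExpTime} for $\mathcal{SHIQ}$, and hence for $\mathcal{ALC}$ \cite{GR24}. For negation-free concepts it is in \textsc{PTime} \cite{GRS23}.

In the $\mathcal{EL}$ fragment, negation enters these tests in only two ways. Strict inclusions produce axioms $E\sqcap\neg F\sqsubseteq\bot$, which we rewrite as $E\sqsubseteq F$. A tested concept may also, after simplifying $\bot$ and $\neg\bot$, have the form $C\sqcap\neg D$ with $C,D$ negation-free. We then test $C$ and add $\Box_*(B\sqcap D\sqsubseteq\bot)$. Both upper bounds follow.

Finally, let $\mathcal T$ be a classical $\mathcal{ALC}$ terminology and $C$ a modality-free concept. By the definition of $\rho_d$, the knowledge base $\{\Box_*\tau\mid\tau\in\mathcal T\}$ kernel-entails $\Box_*(C\twiddle\bot)$ iff $C$ is unsatisfiable with respect to $\mathcal T$. That problem is \textsc{ExpTime}-hard \cite{Sch91}.
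\end{proof}

\end{document}
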